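\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\cS{{\mathcal S}}
\def\cU{{\mathcal U}}
\def\cA{{\mathcal A}}
\def\one{{\mathbf 1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\bf Regularity of Flat Fuller Junctions and Layered Optimal Controls under Short-Range Elliptic Smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stochastic control problem in which a steady infusion $u$ changes the diffusivity of a population through $(I-\eps^2\Delta)^{-1}u$. The aim is to clear a smooth bounded region $D\subset\R^d$, $d=2,3$, at a linear price. For a saturating response, a low price, a high dose bound, a long horizon and small $\eps$, we determine the structure of every optimal control, without any symmetry assumption. The control is singular in the bulk of $D$. Near $\partial D$ it alternates between its extreme values on infinitely many nested shells, which accumulate geometrically on a $C^{1,\alpha}$ hypersurface. The main step is a free boundary theorem, valid in every dimension, for $\Delta^2w=\lambda_-\one_{\{w<0\}}-\lambda_+\one_{\{w>0\}}$ with positive H\"older coefficients. Near a point where $w$ resembles Fuller's one-dimensional profile, the boundary of its support is $C^{1,\alpha}$ and all the switching surfaces of the profile persist. We also obtain the structure of the solution to the box-constrained Poisson tracking problem, for large bounds and smooth targets that do not vanish on the boundary.
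\end{abstract}

\section{Introduction}

A maximum principle determines an optimal control only where the Hamiltonian has a unique minimiser. Ani\c{t}a and Di Persio \cite{AD} recently proved existence and a Pontryagin principle for a diffusion steered by a substance which is infused at a constant rate, spreads and decays. If the substance is paid for by the unit, their rule prescribes the maximal dose where a switching function is negative and no dose where it is positive. It gives no information on the \emph{singular region}, where that function vanishes, or on the \emph{junction}, where the singular and the extreme doses meet. The purpose of this paper is to describe the optimal infusion there as well.

We study the problem of driving the population out of a region $D$:
$$\underset{u\in\cU}{\text{Minimize}}\ \ J(u)=\int_0^T\!\!\int_D\rho^u(t,x)\,dx\,dt+c\,\ell_T\int_{\R^d}\omega(x)u(x)\,dx.\leqno({\bf P})$$
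Here $d\in\{2,3\}$, $T\ge4$, $c,\beta,M_0>0$, $\omega(x)=(1+|x|^2)^\beta$,
$$\cU=\{u;\ 0\le u\le M_0\ \text{a.e.},\ \omega u\in L^1(\R^d)\},$$
and $\rho^u$ is the weak solution to
\begin{equation}\label{FP}
\frac{\partial\rho}{\partial t}=\frac12\Delta\big(q(\cS_\eps u)\rho\big),\qquad\rho(0)=\rho_0,\qquad\cS_\eps=(I-\eps^2\Delta)^{-1}.
\end{equation}
The parameter $\eps\in(0,1]$ is the range of the substance. The first term of $J$ is the mean time spent in $D$ by an individual obeying $dX=\sqrt{q((\cS_\eps u)(X))}\,dB$, with $B$ a Brownian motion. Its order of magnitude is $\ell_T$, where $\ell_T=1$ if $d=3$ and $\ell_T=\log T$ if $d=2$. For $\eps=1$, $(P)$ is the problem of \cite{AD} with $b=0$, $G=\one_D$, $G_T=0$ and a linear $h$.

The hypotheses on $(P)$ are the following.
\begin{itemize}
\item[\bf(H1)] $q\in C^\infty([0,\infty))$ is bounded, $q(0)>0$, $q'>0$ and $(1/q)''>0$.
\item[\bf(H2)] $D$ is a nonempty bounded open set with $C^\infty$ boundary.
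\item[\bf(H3)] $\rho_0\in C_b^2(\R^d)\cap H^1(\R^d)$ is a probability density.
\item[\bf(H4)] $k_+\gamma(M_0)<c\,\omega<k_-\gamma(0)$ on $\overline D$, where $\gamma=q'/q^2$ and $k_\pm$ are the positive constants of Proposition \ref{kernel}, which depend only on $q$, $D$ and $\rho_0$.
\end{itemize}
The response $q(s)=1+s/(1+s)$ satisfies (H1). In general (H1) gives $\gamma>0$, $\gamma'<0$ and $\gamma(+\infty)=0$. So (H4) holds whenever $c$ is small and $M_0$ is large in terms of $c$.

We prove three results.
\begin{itemize}
\item \emph{Structure of the optimal infusion} (Theorem \ref{main}). Under (H1)--(H4), for large $T$ and small $\eps$, every optimal control of $(P)$ takes intermediate values inside a closed $C^{1,\alpha}$ hypersurface near $\partial D$. Outside it, the control equals $M_0$ and $0$ alternately on infinitely many nested shells, and it vanishes beyond the outermost one. The shells shrink at an asymptotically geometric rate, determined by the singular dose at the junction.
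\item \emph{Regularity of flat junctions} (Theorem \ref{flat}). Near the junction the switching function solves
\begin{equation}\label{E}
\Delta^2w+\sigma_\lambda(w)=0,\qquad\sigma_\lambda(w)=\lambda_+(x)\one_{\{w>0\}}-\lambda_-(x)\one_{\{w<0\}}.
\end{equation}
In any dimension, suppose that $\lambda_\pm$ are close in $C^\alpha$ to positive constants and that $w$ is close in $L^2$ to the corresponding one-dimensional Fuller profile. Then $\partial\supp w$ is locally a $C^{1,\alpha}$ graph, and the switching set is a sequence of graphs converging to it in $C^1$.
\item \emph{The Poisson tracking problem} (Theorem \ref{tracking}). The same structure occurs in the basic box-constrained problem of elliptic control, without Tikhonov term. This holds on every smooth bounded domain, for every $C^{2,\alpha}$ target with no zero on the boundary and all sufficiently large control bounds.
\end{itemize}

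For ordinary differential equations, the accumulation of switchings at a junction was discovered by Fuller \cite{Fuller}; see also Marchal \cite{Marchal}. Its stability under perturbations is due to Kupka \cite{Kupka} and to Zelikin and Borisov \cite{ZB}. Theorem \ref{flat} is a counterpart of that stability in several independent variables, where the switching times become unknown hypersurfaces and the Poincar\'e map is no longer available. For a parabolic problem with infinitely many switchings in time we refer to \cite{Christof}, and for the regularity of bang-bang interfaces to \cite{FMP}. Compact support for higher-order equations of the type \eqref{E} was obtained through energy methods by Bernis \cite{Bernis}. Oscillation near the interface for related equations is studied through ordinary differential equations in \cite{GMP}.

The closest regularity result is that of Aleksanyan \cite{Aleksanyan}. It concerns almost one-dimensional solutions of the biharmonic obstacle problem, under a non-tangential accessibility assumption. Those solutions have one sign and a homogeneous model, $(x_d)_+^3$. We follow the general scheme of improvement of flatness by linearisation, as in \cite{Aleksanyan,DeSilva}. Here the model is only discretely self-similar, and infinitely many interfaces have to be controlled together. What makes this possible is that the linearised equation has the growth exponents $4,3,0,-1$ for all values of $\lambda_\pm$. Moreover, its finite-energy modes of order at most four all come from translating, rotating and dilating the profile. We know of no earlier regularity theorem for a chattering junction in dimension $d\ge2$ without symmetry.

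Section 2 collects the basic properties of \eqref{E}. Section 3 proves the regularity of flat junctions, and Section 4 applies it to the two control problems. Open questions are listed in Section 5. The Appendix contains the parabolic estimates and the computation of two constants.

\medskip
\noindent{\bf Notations.} We write $x=(x',x_d)$, $\langle x\rangle=(1+|x|^2)^{1/2}$ and $B_r=B_r(0)$. The exponent $\alpha\in(0,1)$ is arbitrary but fixed, and $C$ may change from line to line. We set
$$w_{y,r}(x)=r^{-4}w(y+rx),\qquad W_r(t)=r^{-4}W(rt).$$
The outer unit normal of $D$ is $\nu$. For a small function $s$ on $\partial D$, $D(s)$ is the open set obtained from $D$ by moving each $\xi\in\partial D$ to $\xi+s(\xi)\nu(\xi)$. We call $(s_j)_{j\ge1}$ a \emph{nested sequence with limit} $s_\infty$ if
$$s_j,s_\infty\in C^{1,\alpha}(\partial D),\qquad s_1>s_2>\cdots,\qquad s_j\to s_\infty\ \text{ in }C^1(\partial D).$$

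\section{Properties of the switching equation}

In Sections 2 and 3 the dimension is arbitrary, $\Lambda\ge1$ is fixed, and $\lambda=(\lambda_+,\lambda_-)$ is continuous with values in $[\Lambda^{-1},\Lambda]^2$. A \emph{solution} is a function $w\in L^2_{loc}$ satisfying \eqref{E} in distributions. Then $w_{y,r}$ is a solution with coefficients $\lambda(y+r\,\cdot)$. The interior $L^p$ estimates give $w\in W^{4,p}_{loc}$ for all $p<\infty$ and, for any function $v$ and $r<R$,
\begin{equation}\label{int}
\|v\|_{C^{3,1/2}(B_r)}\le C\big(\|v\|_{L^2(B_R)}+\|\Delta^2v\|_{L^\infty(B_R)}\big).
\end{equation}
A function in $W^{4,p}_{loc}$ has $\Delta^2w=0$ a.e.\ on $\{w=0\}$, so \eqref{E} needs checking only where $w\ne0$. Hence, if solutions $w_n$ are bounded in $L^2_{loc}$ and their coefficients converge locally uniformly, a subsequence converges in $C^3_{loc}$ to a solution.

The \emph{junction} is $\Gamma(w)=\partial\supp w$. Note that $w$ and $\nabla w$ vanish on it.

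\begin{lemma}\label{cacc}
For $v\in H^2_{loc}(B_R)$ and $\zeta\in C_c^\infty(B_R)$ with $0\le\zeta\le1$,
$$\int\zeta^4|\Delta v|^2\le2\int\Delta v\,\Delta(\zeta^4v)+C_\zeta\int_{B_R}v^2.$$
\end{lemma}

\begin{proof}
We have $|\Delta(\zeta^4v)-\zeta^4\Delta v|\le C\zeta^2(\zeta|\nabla v|+|v|)$ and
$$\int\zeta^2|\nabla v|^2=-\int\zeta^2v\Delta v+\frac12\int v^2\Delta(\zeta^2).$$
Young's inequality gives the claim.
\end{proof}

\begin{lemma}\label{dead}
There is $c_0=c_0(d,\Lambda)>0$ such that every solution in $B_1$ with $\|w\|_{L^2(B_1)}\le c_0$ vanishes in $B_{1/2}$.
\end{lemma}

\begin{proof}
Since $w\Delta^2w\le-\Lambda^{-1}|w|$, Lemma \ref{cacc} gives $\int_{B_{1/2}}|w|\le C\int_{B_1}w^2$. Therefore
$$\|w_{0,1/2}\|^2_{L^2(B_1)}\le C\sup_{B_{1/2}}|w|\ \|w\|^2_{L^2(B_1)}.$$
By \eqref{int} and interpolation, $\sup_{B_{1/2}}|w|$ is small when $\|w\|_{L^2(B_1)}$ is small. So there is $c_1>0$ such that $\|w\|_{L^2(B_1)}\le c_1$ implies $\|w_{0,1/2}\|_{L^2(B_1)}\le c_1$. Iterating, we get $w(0)=0$. We apply this to $w_{y,1/2}$ for $|y|<1/2$, with $c_0=2^{-4-d/2}c_1$.
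\end{proof}

\begin{remark}\label{closed}
Rescaling Lemma \ref{dead} has two consequences. If solutions $w_n$ converge locally uniformly to $w$ and $\supp w_n\ni y_n\to y$, then $y\in\supp w$. Also, every bounded solution in $\R^d$ is zero.
\end{remark}

For constant $\lambda$, a \emph{profile} is a solution $W$ on $\R$ with $\min\supp W=0$. The next lemma is the classical description of Fuller's extremals \cite{Fuller,Marchal,ZB}. We include a proof in the form that we need.

\begin{lemma}\label{profile}
\begin{itemize}
\item[(i)] A profile $W$ exists. Every solution on $(-\infty,b)$, $0<b\le\infty$, whose support has minimum $0$ is the restriction of some $W_r$.
\item[(ii)] There is $\kappa=\kappa(\lambda_+/\lambda_-)>1$ such that $W(\kappa t)=\kappa^4W(t)$. The positive zeros of $W$ are simple and form a decreasing sequence $(t_j)_{j\in\mathbb Z}$ with $t_j=\kappa t_{j+2}$.
\item[(iii)] The set of all profiles with $\lambda\in[\Lambda^{-1},\Lambda]^2$ is compact in $C^3_{loc}(\R)$. For some $c_2=c_2(\Lambda)>0$ and all $t>0$,
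\begin{equation}\label{lower}
|W^{(i)}(t)|\le\Lambda t^{4-i}\quad(0\le i\le3),\qquad|W(t)|+t|W'(t)|\ge c_2t^4.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Let $v$ be the difference of two solutions vanishing near $-\infty$. Since $\sigma_\lambda$ is nondecreasing, $(v'v''-vv''')'\ge(v'')^2$. Consequently
\begin{equation}\label{uniq}
v(t)=v'(t)=0\quad\Longrightarrow\quad v=0\ \text{ on }(-\infty,t].
\end{equation}
The minimiser of the convex functional $\int_{-1}^1(\frac12(w'')^2+\lambda_+w^++\lambda_-w^-)$ on $\delta+H^2_0(-1,1)$ solves \eqref{E} and has energy at most $2\Lambda\delta$. For small $\delta>0$ it vanishes on $(-\frac12,\frac12)$, by Lemma \ref{dead}. Replacing it by zero on the negative axis and translating, we get a solution $w$ on some $(-\infty,b)$ with $\min\supp w=0$.

For any such $w$, the positive zeros are simple by \eqref{uniq}. They accumulate at $0$. Indeed, $w>0$ on an interval $(0,\delta)$ would give $w=-\lambda_+t^4/24$ there, and $w<0$ is excluded likewise. Let $a_1<a_2$ be consecutive among the zeros where $w'>0$, and put $\kappa^3=w'(a_2)/w'(a_1)$. By \eqref{uniq},
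$$w(t)=\kappa^4w\big(a_1+(t-a_2)/\kappa\big)\qquad\text{for }t\le a_2.$$
Comparing supports gives $\kappa=a_2/a_1>1$. So $w(t)=\kappa^4w(t/\kappa)$ for $t\le a_2$, and this relation extends $w|_{(-\infty,a_2]}$ to a profile $W$ satisfying (ii).

Given another solution as in (i), choose one of its zeros with positive slope, and a dilate $W_r$ having a zero with the same slope. By \eqref{uniq} and comparison of supports, the two zeros coincide and the functions agree to their left. The interval of agreement cannot end before $b$. At an endpoint we would have $(W_r,W_r')\ne0$, so both functions would have the same sign, and hence the same fourth derivative, just after it. This proves (i). Multiplying $W$ by a positive constant shows that $\kappa$ depends only on $\lambda_+/\lambda_-$.

The upper bounds in \eqref{lower} follow by integration. Limits of profiles are profiles, by Remark \ref{closed}, which gives compactness. The lower bound follows at $t=1$ from compactness and the simplicity of the zeros, and for all $t$ by dilation.
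\end{proof}

\section{Regularity of flat junctions}

A \emph{planar solution} is a function $P(x)=W(e\cdot x+a)$, with $W$ a profile, $|e|=1$ and $a\in\R$. We first study the linearisation of \eqref{E} at $W(x_d)$. Put
$$Z(t)=tW'(t)-4W(t),\qquad V=\sum_{j\in\mathbb Z}V_j\,\delta_{t_j},\qquad V_j=\frac{\lambda_++\lambda_-}{|W'(t_j)|}.$$
Note that $Z=\partial_rW_r|_{r=1}$, that $V_{j+2}=\kappa^3V_j$, and that $V_j\le Ct_j^{-3}$.

\begin{lemma}\label{linear}
Let $v\in H^2_{loc}(B_1)$ satisfy $\|v\|_{L^2(B_1)}\le1$, $v=0$ for $x_d<0$, and
\begin{equation}\label{L}
\Delta^2v+V(x_d)v=0\qquad\text{in }B_1\cap\{x_d>0\}.
\end{equation}
Then there are $a_0,b\in\R$ and $a'\in\R^{d-1}$ with $|a_0|+|a'|+|b|\le C_1$ and
$$|v(x)-(a_0+a'\cdot x')W'(x_d)-bZ(x_d)|\le C_1|x|^5\qquad\text{in }B_{1/4},$$
where $C_1$ depends only on $d$ and $\lambda$.
\end{lemma}

\begin{proof}
The profiles for a given $\lambda$ are the dilates of one of them by factors in $[1,\kappa]$. Hence the constants below do not depend on the choice of $W$.

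\smallskip\noindent{\bf Step 1.} If $\phi\in H^2(0,1)$ and $\phi(0)=\phi'(0)=0$, the Sobolev inequality on $(t_{j+2},t_j)$ and Hardy's inequality give
$$\sum_{t_j<1}V_j\phi(t_j)^2\le C\int_0^1\big(t^{-4}\phi^2+t^{-2}(\phi')^2\big)\,dt\le C\int_0^1(\phi'')^2\,dt.$$
For a cutoff $\zeta$, the function $\zeta^4v$ belongs to $H^2_0(B_1\cap\{x_d>0\})$. By the above bound and density it is an admissible test function in \eqref{L}, and so $\int\Delta v\,\Delta(\zeta^4v)\le0$. Lemma \ref{cacc} and the $H^2$ estimate for $\Delta$ bound $v$ in $H^2(B_r)$ for every $r<1$.

Difference quotients in $x'$ solve the same problem. By induction, each derivative $\partial'v$, of any order in $x'$, solves \eqref{L} and is bounded in $H^2(B_{1/2})$. Thus $x'\mapsto v(x',\cdot)$ is smooth from $\{|x'|\le\frac14\}$ into $H^2(-\frac14,\frac14)$, with bounds on every derivative. For fixed $x'$, the function $\phi=\partial'v(x',\cdot)$ satisfies $\phi(0)=0$ and
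\begin{equation}\label{ode}
\phi''''+V\phi=F\ \text{ on }(0,\tfrac14),\qquad F=-(2\Delta_{x'}\partial_d^2+\Delta_{x'}^2)\partial'v(x',\cdot),
\end{equation}
with $\|\phi\|_{H^2}+\|F\|_{L^2}\le C$.

\smallskip\noindent{\bf Step 2.} The solutions of $Y''''+VY=0$ on $(0,\infty)$ are the $C^2$ functions which are cubic between the $t_j$ and whose third derivative jumps by $-V_jY(t_j)$ at $t_j$. They form a four-dimensional space. Differentiating $W''''=-\sigma_\lambda(W)$ shows that it contains $W'$. It also contains $Z$, because $Z''''=tW^{(5)}$ and $W(t_j)=0$. On this space
$$[\phi,\chi]=\phi'''\chi-\phi''\chi'+\phi'\chi''-\phi\chi'''$$
is independent of $t$ and is a nondegenerate skew form.

The map $RY=Y(\kappa\,\cdot)$ preserves the space, and $[R\phi,R\chi]=\kappa^3[\phi,\chi]$. Its spectrum is therefore invariant under $z\mapsto\kappa^3/z$. Since $RZ=\kappa^4Z$ and $RW'=\kappa^3W'$, the eigenvalues are $\kappa^i$ with $i\in\{4,3,0,-1\}$. Let $Y_i$ be corresponding eigenfunctions, with $Y_4=Z$ and $Y_3=W'$. Then $|Y_i^{(l)}(t)|\le Ct^{i-l}$ for $l\le3$, and $[Y_i,Y_l]\ne0$ exactly when $i+l=3$.

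\smallskip\noindent{\bf Step 3.} For $\phi$ as in \eqref{ode}, set $m_i(t)=[\phi,Y_{3-i}](t)/[Y_i,Y_{3-i}]$. The jumps cancel in the bracket, and $[\phi,Y]'=FY$. Hence
$$\phi^{(l)}=\sum_im_iY_i^{(l)}\quad(l\le2),\qquad|m_i'(t)|\le Ct^{3-i}|F(t)|.$$
The $m_i$ are bounded on compact subsets of $(0,\frac14]$, since $\phi''''=F$ between the $t_j$. As $F\in L^2$, the Cauchy--Schwarz inequality gives $m_4=O(t^{-1/2})$ and $m_i=m_i(0)+O(t^{7/2-i})$ for $i=3,0,-1$. Thus
$$\phi=m_{-1}(0)Y_{-1}+m_0(0)Y_0+O(t^3).$$
Since $\phi(t)\to0$ as $t\to0$, evaluation along sequences $t\kappa^{-n}$ forces $m_{-1}(0)=m_0(0)=0$. We obtain $|\phi^{(l)}|\le Ct^{3-l}$ for $l\le2$.

This holds for every $\partial'$, so $|F|\le Ct$. Integrating again, we get $m_i=m_i(0)+O(t^{5-i})$ for all four indices, that is,
$$\phi=m_3(0)W'+m_4(0)Z+O(t^5).$$
In particular $v(0,t)=a_0W'+bZ+O(t^5)$, $\nabla_{x'}v(0,t)=a'W'+O(t^4)$ and $D^2_{x'}v=O(t^3)$. Taylor's formula in $x'$ ends the proof.
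\end{proof}

From now on $\lambda^0$ is a fixed pair of positive constants. The constants in the next two lemmas depend only on $d,\alpha,\Lambda,\lambda^0$.

\begin{lemma}\label{improve}
There are $\theta\in(0,\frac14)$ and $\delta_1\in(0,1)$ with the following property. Let $w$ be a solution in $B_1$ with $0\in\Gamma(w)$, and let $P=W(e\cdot x+a)$ be a planar solution for $\lambda(0)$. Assume that $0<\delta\le\delta_1$ and
$$|\lambda(0)-\lambda^0|\le\delta_1,\qquad\|w-P\|_{L^2(B_1)}\le\delta,\qquad\sup_{B_1}|\lambda-\lambda(0)|\le\delta_1\delta.$$
Then $|a|\le1$, and some planar solution $\widetilde P=W_r(\tilde e\cdot x+\tilde a)$ satisfies
$$|\tilde e-e|+|\tilde a-a|+|\log r|\le2C_1\delta,\qquad\|(w-\widetilde P)_{0,\theta}\|_{L^2(B_1)}\le\theta^\alpha\delta.$$
\end{lemma}

\begin{proof}
Take $C_1$ from Lemma \ref{linear} for $\lambda^0$, and choose $\theta$ with $C_1|B_1|^{1/2}\theta\le\theta^\alpha/2$. Suppose that, for $\delta_1=1/n$, the statement fails for $w_n$, $\lambda_n$, $P_n=W_n(x_d+a_n)$ and $\delta=\delta^{(n)}$; we have rotated the coordinates so that $e=e_d$. We pass to subsequences freely.

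\smallskip\noindent{\bf Step 1.} By \eqref{int}, $w_n-P_n\to0$ in $C^3_{loc}(B_1)$. Since $w_n$ and $\nabla w_n$ vanish at $0$, \eqref{lower} gives $\limsup a_n\le0$. If $\liminf a_n<0$, then $w_n\to0$ near $0$ along a subsequence, which contradicts Remark \ref{closed}. Hence $a_n\to0$. By Lemma \ref{profile}, $W_n$ converges to a profile $W$ for $\lambda^0$, and $w_n\to W(x_d)$ in $C^3_{loc}(B_1)$.

\smallskip\noindent{\bf Step 2.} Put $v_n=(w_n-P_n)/\delta^{(n)}$ and $\sigma_n=\sigma_{\lambda_n(0)}$. Then
$$\Delta^2v_n+\frac{\sigma_n(w_n)-\sigma_n(P_n)}{\delta^{(n)}}=f_n,\qquad|f_n|\le\frac1n.$$
The product of the quotient with $v_n$ is nonnegative, so Lemma \ref{cacc} bounds $v_n$ in $H^2_{loc}(B_1)$. Let $v$ be its limit, weak in $H^2_{loc}$ and strong in $H^1_{loc}$. On compact subsets of $B_1\cap\{x_d<0\}$, both $w_n$ and $P_n$ vanish for large $n$, by Remark \ref{closed}. So $v=0$ there. On compact subsets of $B_1\cap\{W(x_d)\ne0\}$ the quotient vanishes for large $n$.

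Near a point of the plane $x_d=t_j$, the zero set of $P_n$ is a plane $x_d=\tau_n$ and that of $w_n$ is a graph $x_d=h_n(x')$. Both tend uniformly to $t_j$, and
$$\delta^{(n)}v_n(x',\tau_n)=w_n(x',\tau_n)=(\tau_n-h_n(x'))\,(W'(t_j)+o(1)).$$
Also $v_n(\cdot,\tau_n)\to v(\cdot,t_j)$ in $L^2_{loc}$, by the trace theorem. For a test function $\varphi$ supported near that point,
\begin{align*}
\int\frac{\sigma_n(w_n)-\sigma_n(P_n)}{\delta^{(n)}}\,\varphi
&=\frac{(\lambda_{n,+}+\lambda_{n,-})(0)}{\delta^{(n)}}\sgn W'(t_j)\int\!\!\int_{h_n(x')}^{\tau_n}\varphi\,dx_d\,dx'\\
&\longrightarrow V_j\int v(x',t_j)\varphi(x',t_j)\,dx'.
\end{align*}
Thus $v$ satisfies the hypotheses of Lemma \ref{linear}.

\smallskip\noindent{\bf Step 3.} With $a_0,a',b$ from that lemma, define $\widetilde P_n$ by
$$\tilde e=\frac{(\delta^{(n)}a',1)}{|(\delta^{(n)}a',1)|},\qquad\tilde a=a_n+\delta^{(n)}a_0,\qquad\log r=\delta^{(n)}b.$$
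Then $(\widetilde P_n-P_n)/\delta^{(n)}\to(a_0+a'\cdot x')W'+bZ$ uniformly on $B_1$. Therefore
$$\limsup_n\frac{\|(w_n-\widetilde P_n)_{0,\theta}\|_{L^2(B_1)}}{\delta^{(n)}}\le C_1|B_1|^{1/2}\theta\le\frac{\theta^\alpha}2,$$
a contradiction.
\end{proof}

\begin{lemma}\label{pointwise}
Let $w$ be a solution in $B_1$ with $0\in\Gamma(w)$ and $|\lambda(0)-\lambda^0|\le\delta_1$. Let $P=W(e\cdot x+a)$ be a planar solution for $\lambda(0)$, and assume that
$$\|w-P\|_{L^2(B_1)}+[\lambda]_{C^\alpha(B_1)}\le\delta,\qquad0<\delta\le\delta_1^2.$$
Then there are a profile $W^0$ for $\lambda(0)$ and a unit vector $e^0$ such that $|e^0-e|\le C\delta$ and
$$\|w_{0,r}-W^0_r(e^0\cdot x)\|_{L^2(B_1)}\le C\delta r^\alpha,\qquad0<r\le1.$$
\end{lemma}

\begin{proof}
Apply Lemma \ref{improve} successively to $w_{0,\theta^n}$, $n\ge0$, with $\theta^{n\alpha}\delta/\delta_1$ in place of $\delta$. In the original variables we get $P_n=W_{r_n}(e_n\cdot x+a_n)$ with $|a_n|\le\theta^n$ and
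$$\|(w-P_n)_{0,\theta^n}\|_{L^2(B_1)}+|e_{n+1}-e_n|+\Big|\log\frac{r_{n+1}}{r_n}\Big|+\frac{|a_{n+1}-a_n|}{\theta^n}\le C\delta\theta^{n\alpha}.$$
So $e_n$ and $\log r_n$ converge with error at most $C\delta\theta^{n\alpha}$. Since $a_n\to0$, we also have $\theta^{-n}|a_n|\le C\delta\theta^{n\alpha}$. By \eqref{lower}, the restriction to $B_1$ of $(P_n)_{0,\theta^n}$ is a uniformly Lipschitz function of $(e_n,\log r_n,\theta^{-n}a_n)$. The estimate follows for $r=\theta^n$, and hence for all $r$.
\end{proof}

\begin{theorem}\label{flat} (Regularity of flat junctions)
Let $W$ be a profile for $\lambda^0$. Choose $h\in(\frac18,\frac14)$ with $W(h)\ne0$, and put $Q=\{|x'|\le\frac14,\ |x_d|\le h\}$. There is $\delta_0>0$ such that every solution in $B_2$ with
$$\|w-W(x_d)\|_{L^2(B_2)}+\|\lambda-\lambda^0\|_{C^\alpha(B_2)}\le\delta_0$$
has the following properties in $Q$.
\begin{itemize}
\item[(i)] $\supp w=\{x_d\ge g(x')\}$ with $g\in C^{1,\alpha}$. The norm $\|g\|_{C^{1,\alpha}}$ can be made arbitrarily small by decreasing $\delta_0$.
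\item[(ii)] The zeros of $w$ in $\{x_d>g(x')\}$ form the graphs of infinitely many $C^3$ functions $g_1>g_2>\cdots$. On these graphs $\partial_dw\ne0$, and $g_j\to g$ in $C^1$.
\item[(iii)] At each point $y=(x',g(x'))$,
$$\lim_{j\to\infty}\frac{g_j(x')-g(x')}{g_{j+2}(x')-g(x')}=\kappa\Big(\frac{\lambda_+(y)}{\lambda_-(y)}\Big).$$
\end{itemize}
\end{theorem}

\begin{proof}
We denote by $\delta$ a positive number which tends to zero with $\delta_0$.

\smallskip\noindent{\bf Step 1.} By \eqref{int}, \eqref{lower} and Lemma \ref{dead}, in $B_1$ we have $w=0$ for $x_d<-\delta$ and $(w,\nabla w)\ne0$ for $x_d>\delta$. Each vertical segment of $Q$ therefore meets $\Gamma=\Gamma(w)$, and only where $|x_d|\le\delta$.

Let $y\in\Gamma\cap Q$. By Lemma \ref{profile}, any profile for $\lambda(y)$ is close to a dilate of $W$, so some profile for $\lambda(y)$ is close to $W$ itself. Lemma \ref{pointwise}, applied to $w_{y,1}$, gives a profile $W^y$ for $\lambda(y)$ and a unit vector $e^y$ with
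\begin{equation}\label{expand}
|e^y-e_d|\le C\delta,\qquad\|w_{y,r}-W^y_r(e^y\cdot x)\|_{L^2(B_1)}\le C\delta r^\alpha\quad(0<r\le1).
\end{equation}
By \eqref{int} and interpolation, this difference is also uniformly small in $C^1(B_{3/4})$. Taking $r=2s$ and $x=e_d/2$, we get from \eqref{lower}
\begin{equation}\label{simple}
|w(y+se_d)|+s|\partial_dw(y+se_d)|\ge\frac{c_2}2s^4,\qquad0<s\le\frac12.
\end{equation}
So all points of $Q$ directly above $y$ lie in $\supp w\setminus\Gamma$. Hence each vertical segment meets $\Gamma$ exactly once, at a height $g(x')$, and $\supp w=\{x_d\ge g(x')\}$ in $Q$. The function $g$ is continuous because its graph is compact.

\smallskip\noindent{\bf Step 2.} Let $y_n\in\Gamma\setminus\{y\}$ tend to $y$, and put $r_n=2|y_n-y|$. By \eqref{expand}, a subsequence of $w_{y,r_n}$ converges to a planar solution $\overline W(e^y\cdot x)$. Any limit of $(y_n-y)/r_n$ is a critical zero of this solution and, by Remark \ref{closed}, lies in its support. It is therefore orthogonal to $e^y$. Thus $g$ is differentiable, and $e^y$ is the normal to its graph.

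Now let $y,\bar y\in\Gamma\cap Q$ and $0<r=|y-\bar y|\le\frac12$. Use \eqref{expand} at $\bar y$ with radius $r$ and at $y$ with radius $2r$. It shows that $W^{\bar y}_r(e^{\bar y}\cdot x)$ is within $C\delta r^\alpha$, in $L^2(B_1)$, of a function of $e^y\cdot x$. Choose $z\perp e^y$ with $|z|=\frac12$ such that $\tau=e^{\bar y}\cdot z\ge\frac14|e^y-e^{\bar y}|$. Translation by $z$ leaves functions of $e^y\cdot x$ unchanged, so
$$\|W^{\bar y}_r(e^{\bar y}\cdot x+\tau)-W^{\bar y}_r(e^{\bar y}\cdot x)\|_{L^2(B_{1/2})}\le C\delta r^\alpha.$$
Since $\tau\le C\delta$, Taylor's formula and the compactness of the profiles bound the left side below by $\tau/C$. Hence $|e^y-e^{\bar y}|\le C\delta|y-\bar y|^\alpha$, which proves (i).

\smallskip\noindent{\bf Step 3.} By \eqref{simple}, the zeros of $w$ directly above $y$ are simple. They are infinitely many, since $w_{y,r}$ approaches planar solutions as $r\to0$. Moreover $w\ne0$ on the top of $Q$. We number the zeros from the top. By the implicit function theorem they define $C^3$ functions $g_j$, and by Dini's theorem $g_j\to g$ uniformly.

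Let $y_n=(x_n',g(x_n'))\to y$, $j_n\to\infty$ and $r_n=(g_{j_n}-g)(x_n')$. By \eqref{expand} and Step 2, along a subsequence $w_{y_n,r_n}\to\overline W(e^y\cdot x)$ in $C^3_{loc}(\R^d)$, where $\overline W$ is a profile for $\lambda(y)$. The limit vanishes at $e_d$, and its gradient there is a nonzero multiple of $e^y$. Hence $\nabla g_{j_n}(x_n')-\nabla g(x_n')\to0$, which completes (ii). The zeros of the limit on the positive vertical axis are simple, and the second one below $e_d$ is $e_d/\kappa$. This gives (iii).
\end{proof}

The applications use the theorem through the following stability statement.

\begin{proposition}\label{stable}
Let $-L<t_0<L'$. Let $\psi\in C^1((-\infty,L'])$ have $\min\supp\psi=t_0$ and only simple zeros in $(t_0,L']$. Assume that $w_n(te_d)\to\psi(t)$ in $C^1([-L,L'])$. Assume also that, in a fixed neighbourhood of $\{te_d;\ -L\le t\le t_0\}$, the $w_n$ are solutions with coefficients bounded in $C^\alpha$ and converge uniformly to $\psi(x_d)$.

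Then, for large $n$, the zeros of $w_n(te_d)$ in $[-L,L']$ consist of an interval $[-L,t^n_\infty]$ and a sequence of simple zeros decreasing to $t^n_\infty$. Moreover $t^n_\infty\to t_0$, and conclusions (i)--(iii) of Theorem \ref{flat} hold in a small cylinder around $t^n_\infty e_d$.
\end{proposition}

\begin{proof}
It suffices to argue along a subsequence on which the coefficients converge uniformly, say to $\lambda$. Then $\psi(x_d)$ is a solution near $y=t_0e_d$, and $|\psi(t)|\le\Lambda|t-t_0|^4$ there. By Remark \ref{closed}, its rescalings at $y$ converge, along some sequence $r\to0$, to a profile for $\lambda(y)$. The rescaled coefficients have H\"older seminorm at most $Cr^\alpha$.

We can therefore fix an arbitrarily small $r$ such that Theorem \ref{flat} applies to $(w_n)_{y,r}$ for all large $n$. On the part of the axis below the resulting cylinder, $w_n$ vanishes by Remark \ref{closed}. On the part above, it has finitely many zeros, all simple, by $C^1$ convergence.
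\end{proof}

\begin{remark}\label{glue}
Let $w$ be of class $C^{1,\alpha}$ in a thin collar $\{\xi+s\nu(\xi);\ \xi\in\partial D,\ s_-\le s\le s_+\}$. Suppose that the conclusions of Proposition \ref{stable} hold on every normal segment, with $\nu(\xi)$ as the vertical direction. Suppose also that $w$ vanishes either everywhere or nowhere on $\{s=s_+\}$. Then the simple zeros $s_1(\xi)>s_2(\xi)>\cdots$ form a nested sequence. Indeed, the first $j$ zeros persist, with their labels, on neighbouring segments, by the implicit function theorem. Near the junction, these segments cross the graph $g$ and the graphs $g_j$ with large $j$ uniformly transversally. So (i) and (ii) carry over to the coordinates $(\xi,s)$.
\end{remark}

\section{The structure of optimal controls}

We return to problem $(P)$, with $d\in\{2,3\}$ and (H1)--(H4). Equation \eqref{FP} is well posed, its solution depends continuously on $u$, and an optimal control exists. These facts are \cite[Theorem 3.1, Proposition 3.1 and Theorem 3.2]{AD}, whose proofs do not depend on the value of $\eps$.

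Let $u^*$ be optimal, and put $\eta=\cS_\eps u^*$ and $\cA=\frac12q(\eta)\Delta$. Then
$$v(t):=q(\eta)\rho^{u^*}(t)=e^{t\cA}(q(\eta)\rho_0).$$
With $z(t)=e^{t\cA}\one_D$, define
\begin{equation}\label{K}
U=\frac1{\ell_T}\int_0^Tv(t)\,dt,\qquad N=\frac1{\ell_T}\int_0^Tv(t)z(T-t)\,dt,\qquad K=\one_DU-N.
\end{equation}
The adjoint state $p(t)=\int_0^{T-t}z(\tau)\,d\tau$ lies in $L^2(0,T;H^2)\cap W^{1,2}(0,T;L^2)$, and $\cA p(t)=z(T-t)-\one_D$. Testing \eqref{FP} with $p$ gives
$$J(u)-J(u^*)=\frac12\int_0^T\!\!\int_{\R^d}\big(q(\cS_\eps u)-q(\eta)\big)\rho^u\Delta p+c\,\ell_T\int_{\R^d}\omega(u-u^*).$$
Differentiating along segments issuing from $u^*$, we get $\int\Psi(u-u^*)\ge0$ for all $u\in\cU$, where
$$\Psi=c\,\omega-\cS_\eps(\gamma(\eta)K)$$
is the switching function. This is the Pontryagin principle of \cite[Theorem 4.1]{AD} for a linear price:
\begin{equation}\label{PMP}
u^*=0\ \text{ a.e. on }\{\Psi>0\},\qquad u^*=M_0\ \text{ a.e. on }\{\Psi<0\}.
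\end{equation}

We now stretch the variables around a point $x_0$. Put $w(x)=\Psi(x_0+\eps x)$ and $A(x)=c(\omega-\eps^2\Delta\omega)(x_0+\eps x)$, and write $\eta,u,K$ for the stretched versions of $\eta,u^*,K$. Then
\begin{equation}\label{system}
w-\Delta w=A-\gamma(\eta)K,\qquad\eta-\Delta\eta=u.
\end{equation}
By Proposition \ref{kernel}, inside the stretched domain $K$ is locally $C^{2,\alpha}$, and it is positive if $T$ is large. Applying $\Delta$ to the first equation there, we find
\begin{equation}\label{fourth}
\Delta^2w=\mu(u-u_s),\qquad\mu=-\gamma'(\eta)K>0,
\end{equation}
where
\begin{equation}\label{us}
u_s=\eta-\frac{\Delta w-\Delta A+\gamma(\eta)\Delta K+2\gamma'(\eta)\nabla\eta\cdot\nabla K+\gamma''(\eta)K|\nabla\eta|^2}{\mu}.
\end{equation}
We also regard $u_s$ as a function on $D$; it does not depend on $x_0$ and is locally $C^\alpha$. By \eqref{PMP}, near any point where $0<u_s<M_0$ the function $w$ solves \eqref{E} with
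\begin{equation}\label{lambda}
\lambda_+=\mu u_s,\qquad\lambda_-=\mu(M_0-u_s).
\end{equation}

The next lemma classifies the possible limits of \eqref{system}.

\begin{lemma}\label{layer}
Let $k>0$, $\bar\eta\in(0,M_0)$ and $a=k\gamma(\bar\eta)$. Let $H$ be $\R^d$ or $\{x_d<0\}$, with $d\le3$. Let $\psi,\eta$ be bounded functions on $\R^d$ such that
$$\psi-\Delta\psi=a-k\gamma(\eta)\one_H,\qquad\eta-\Delta\eta=u\in[0,M_0],$$
with $u=0$ on $\{\psi>0\}$ and $u=M_0$ on $\{\psi<0\}$.
\begin{itemize}
\item[(a)] If $H=\R^d$, then $\psi=0$ and $\eta=\bar\eta$.
\item[(b)] If $H=\{x_d<0\}$, then $\psi=\psi(x_d)$, and $t_0=\min\supp\psi$ exists and is negative. The zeros of $\psi$ in $(t_0,\infty)$ are simple, and $\eta=\bar\eta$ for $x_d\le t_0$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Step 1.} We show that $\psi$ and $\eta|_H$ are unique. In case (b), $\psi=a-\cS_1(k\gamma(\eta)\one_H)$ is positive for large $x_d$. There $u=0$, so $0\le\eta\le Ce^{-x_d}$.

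The differences $\hat\psi,\hat\eta$ of two solutions satisfy
$$\hat\psi-\Delta\hat\psi=\hat\mu\hat\eta\one_H,\qquad\hat\psi(\hat\eta-\Delta\hat\eta)\le0,$$
with $\hat\mu$ between two positive constants. Let $\zeta=e^{-\tau\langle x\rangle}$ with $\tau>0$ small. Then
\begin{align}
\int_H\zeta\hat\mu\hat\eta^2&\le\int\zeta(\hat\psi\Delta\hat\eta-\hat\eta\Delta\hat\psi)
=\int\hat\eta(2\nabla\zeta\cdot\nabla\hat\psi+\hat\psi\Delta\zeta)\nonumber\\
&\le C\int\tau\zeta|\hat\eta|\,(|\hat\psi|+|\nabla\hat\psi|).\label{weight}
\end{align}
Testing the equation of $\hat\psi$ with $\zeta\hat\psi$ gives $\int\zeta(\hat\psi^2+|\nabla\hat\psi|^2)\le C\int_H\zeta\hat\eta^2$. Hence $\int_H\zeta\hat\eta^2\le C\tau^2\int\zeta\hat\eta^2$. Absorbing the integral over $H$, we obtain
$$\int_H\zeta\hat\eta^2\le C\tau^2\int_{\R^d\setminus H}\zeta\hat\eta^2\le C\tau^{3-d}\le C.$$
Letting $\tau\to0$ shows that $\hat\psi\in H^1(\R^d)$. The functions $\tau\zeta|\hat\eta|$ are bounded in $L^2$ and tend to zero uniformly, hence weakly. So \eqref{weight} yields $\hat\eta=0$ on $H$, and then $\hat\psi=0$.

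This proves (a). In case (b), comparison with horizontal translates shows that $\psi$ and $\eta|_H$ depend only on $t=x_d$.

\smallskip\noindent{\bf Step 2.} By compactness and (a), we have $(\psi,\eta,\eta')\to(0,\bar\eta,0)$ as $t\to-\infty$. Formulas \eqref{fourth}--\eqref{lambda} hold in $H$ with $K=k$ and $A=a$, and they give $u_s\to\bar\eta$. Lemma \ref{dead} then shows that $\psi=0$ near $-\infty$.

On $[0,\infty)$ we have $\psi=a+(\psi(0)-a)e^{-t}$, so $\psi+\psi'=a>0$. Thus $t_0<0$, and any zero in $[0,\infty)$ is simple. For $t\le t_0$ the first equation gives $\eta=\bar\eta$. Finally, on $(t_0,0)$,
\begin{align*}
\big(\psi\eta'-(\eta-\bar\eta)\psi'\big)'&=\psi(\bar\eta-u)+k(\eta-\bar\eta)(\gamma(\bar\eta)-\gamma(\eta))\\
&\ge\min\{\bar\eta,M_0-\bar\eta\}\,|\psi|.
\end{align*}
So $\psi\eta'-(\eta-\bar\eta)\psi'>0$ there, and $\psi$ has no double zero in this interval.
\end{proof}

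\begin{theorem}\label{main} (Structure of the optimal infusion)
Let $d\in\{2,3\}$ and assume (H1)--(H4). There are $T_0,\eps_0,L>0$ such that the following holds whenever $T\ge T_0$ and $\eps\le\eps_0$. For every optimal control $u^*$ of $(P)$ there is a nested sequence $(s_j)$ with limit $s_\infty$, satisfying $s_1<L\eps$ and $-L\eps<s_\infty<0$, such that:
\begin{itemize}
\item[(i)] $u^*=0$ a.e.\ outside $D(s_1)$. A.e.\ on $D(s_j)\setminus D(s_{j+1})$, we have $u^*=M_0$ if $j$ is odd and $u^*=0$ if $j$ is even.
\item[(ii)] $u^*=u_s$ a.e.\ on $D(s_\infty)$. On the closure of this set, $u_s$ is of class $C^\alpha$ and $0<u_s<M_0$.
\item[(iii)] For every $\xi\in\partial D$, with $y=\xi+s_\infty(\xi)\nu(\xi)$,
$$\lim_{j\to\infty}\frac{s_j(\xi)-s_\infty(\xi)}{s_{j+2}(\xi)-s_\infty(\xi)}=\kappa\Big(\frac{u_s(y)}{M_0-u_s(y)}\Big).$$
\end{itemize}
\end{theorem}

\begin{proof}
{\bf Step 1.} Since $K\le k_+\one_D$, we have $\Psi\ge c-k_+\gamma(0)\cS_\eps\one_D$. So there is $L_1$, independent of $T,\eps,u^*$, such that $\Psi>0$ at distance at least $L_1\eps$ from $D$.

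\smallskip\noindent{\bf Step 2.} Take $T_n\to\infty$, $\eps_n\to0$, corresponding optimal controls, and points $x_n\in\overline D$. Assume that either $\operatorname{dist}(x_n,\partial D)/\eps_n\to\infty$ or $x_n\in\partial D$. In the second case rotate the axes so that $\nu(x_n)=e_d$. The domains stretched around $x_n$ converge to $H=\R^d$ or $H=\{x_d<0\}$, respectively.

Along a subsequence, $c\,\omega(x_n)\to a$ and $U_n(x_n)\to k\in[k_-,k_+]$. By (H4), $a=k\gamma(\bar\eta)$ for some $\bar\eta\in(0,M_0)$. By Proposition \ref{kernel}, the stretched functions $K_n$ converge boundedly a.e.\ to $k\one_H$. They are also bounded in $C^{2,\alpha}_{loc}(H)$, so they converge in $C^2_{loc}(H)$.

By \eqref{system}, $w_n$ and $\eta_n$ are bounded in $W^{2,p}_{loc}(\R^d)$ for all $p<\infty$. Along a further subsequence they converge in $C^1_{loc}(\R^d)$ to a pair $(\psi,\eta)$ as in Lemma \ref{layer}. The functions $\mu$ and $u_s$ are bounded in $C^\alpha_{loc}(H)$ and converge locally uniformly to those of the limit.

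\smallskip\noindent{\bf Step 3.} There is $L_2$ such that, if $T\ge L_2$ and $\eps\le1/L_2$, then $\Psi=0$ and $0<u_s<M_0$ at all points of $D$ at distance at least $L_2\eps$ from $\partial D$. Otherwise, apply Step 2 with $H=\R^d$ to a sequence of counterexamples. Lemma \ref{layer}(a) gives $w_n\to0$ and $u_s\to\bar\eta$ on $B_1$. For large $n$, $w_n$ therefore solves \eqref{E} in $B_1$ with a fixed $\Lambda$, and Lemma \ref{dead} gives $w_n(0)=0$. This is a contradiction.

\smallskip\noindent{\bf Step 4.} Put $L=2\max\{L_1,L_2\}$ and apply Step 2 with arbitrary $x_n\in\partial D$. The limit is described by Lemma \ref{layer}(b), and $t_0\ge-L/2$ by Step 3. Its function $u_s$ equals $\bar\eta$ for $x_d\le t_0$. Hence, for large $n$, in a fixed neighbourhood of $\{te_d;\ -L\le t\le t_0\}$, the function $w_n$ solves \eqref{E} with the coefficients \eqref{lambda}. These are uniformly positive and bounded in $C^\alpha$. So Proposition \ref{stable} applies with $L'=L$.

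The sequences were arbitrary. Thus, for large $T$ and small $\eps$, the conclusions of that proposition hold on every normal segment $\{\xi+s\nu(\xi);\ |s|\le L\eps\}$. On each segment the junction lies in $D$, and $0<u_s<M_0$ up to the junction. Moreover $\Psi>0$ at $s=L\eps$. Remark \ref{glue} provides the nested sequence.

The function $\Psi$ is positive outside $\overline{D(s_1)}$ and changes sign across each $\partial D(s_j)$, so (i) follows from \eqref{PMP}. It vanishes on $D(s_\infty)$, so (ii) follows from \eqref{fourth}. Finally, (iii) follows from Theorem \ref{flat}(iii) and \eqref{lambda}.
\end{proof}

\subsection{The Poisson tracking problem}

Let now $d\ge2$ be arbitrary, and let $D$ satisfy (H2). Consider the standard problem (see \cite{Troltzsch})
$$\underset{|u|\le M}{\text{Minimize}}\ \ \frac12\int_D(\eta-f)^2\,dx,\qquad-\Delta\eta=u\ \text{ in }D,\quad\eta=0\ \text{ on }\partial D.\leqno({\bf P_1})$$
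By strict convexity it has a unique solution $u^*$, with state $\eta^*$.

\begin{theorem}\label{tracking}
Let $f\in C^{2,\alpha}(\overline D)$ have no zero on $\partial D$. For all sufficiently large $M$ there is a nested sequence $(s_j)$, with $s_1=0$ and limit $s_\infty$, such that $\eta^*=f$ and $u^*=-\Delta f$ on $D(s_\infty)$, while a.e.\ in the rest of $D$
$$u^*(\xi+s\nu(\xi))=(-1)^{j+1}M\sgn f(\xi)\qquad\text{for }s_{j+1}(\xi)<s<s_j(\xi).$$
As $j\to\infty$, the ratio $(s_j-s_\infty)/(s_{j+2}-s_\infty)$ tends to $\kappa\big(\frac{M-\Delta f}{M+\Delta f}\big)$, evaluated at the junction. As $M\to\infty$,
$$\sqrt M\,s_\infty\longrightarrow-\sqrt{|f|/c_*}\quad\text{uniformly on }\partial D,$$
where $c_*=0.1655\ldots$ is the constant of Proposition \ref{constants}.
\end{theorem}

\begin{proof}
Let $-\Delta\Psi=\eta^*-f$ in $D$, with $\Psi=0$ on $\partial D$. The optimality condition is $u^*=-M\sgn\Psi$ on $\{\Psi\ne0\}$, and $\Delta^2\Psi=u^*+\Delta f$. Put $\eps=M^{-1/2}$ and $w=\Psi/M$. For large $M$, $w$ solves \eqref{E} with $\lambda_\pm=1\mp\Delta f/M$ and $\Lambda=2$, and
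$$w=0,\qquad\Delta w=\eps^2f\qquad\text{on }\partial D.$$
Comparison with the control $0$ gives $\|\Delta w\|_{L^2}\le\|f\|_{L^2}/M$. Since $w$ is bounded in $C^1(\overline D)$, it follows that $\max|w|\to0$ as $M\to\infty$.

\smallskip\noindent{\bf Step 1.} Consider rescalings $\tilde w=w_{y,r}$, with $\eps\le r\le1$, which are uniformly bounded on their domains. We claim that $\tilde z=\Delta\tilde w$ is uniformly bounded too. We have $|\Delta\tilde z|\le2$, and the boundary data of $\tilde z$ are bounded in $C^2$. The local $W^{2,p}$ estimates \cite[Chapter 9]{GT} give $|\nabla\tilde z|\le C(1+\sup|\tilde z|)$. If $\sup|\tilde z|$ were large, then $|\tilde z|\ge\frac12\sup|\tilde z|$ on an interior ball of fixed radius. This is incompatible with the bound on $\tilde w$, and the claim follows. Consequently $\tilde w$ is uniformly bounded in $W^{4,p}$ on unit balls, up to the boundary.

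\smallskip\noindent{\bf Step 2.} We show that $\max|w|\le C\eps^4$. Otherwise $r=(\max|w|)^{1/4}$ satisfies $r/\eps\to\infty$ along a sequence $M\to\infty$. Rescale by $r$ at a maximum point. By Step 1 we obtain a nonzero bounded solution of $\Delta^2\psi+\sgn\psi=0$, either in $\R^d$ or in a half-space with $\psi=\Delta\psi=0$ on the boundary. Odd reflection reduces the second case to the first, which contradicts Remark \ref{closed}.

By Lemma \ref{dead}, there is now $L$ such that $w=0$ at distance at least $L\eps/2$ from $\partial D$.

\smallskip\noindent{\bf Step 3.} Let $M_n\to\infty$ and $\partial D\ni\xi_n\to\xi$. After rotations and along a subsequence, the functions $w_{\xi_n,\eps_n}$ converge to a bounded solution of $\Delta^2\psi+\sgn\psi=0$ in $\{x_d<0\}$. It vanishes for $x_d\le-L/2$, and $\psi=0$, $\Delta\psi=f(\xi)$ on $\{x_d=0\}$.

Let $\hat\psi$ be the difference between $\psi$ and a horizontal translate. Then $\hat\psi\Delta^2\hat\psi\le0$, and $\hat\psi=\Delta\hat\psi=0$ on the boundary. Integrating against $\zeta=e^{-\tau\langle x'\rangle}$, we get for small $\tau$
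$$\int\zeta|\Delta\hat\psi|^2\le C\tau^2\int\zeta(\hat\psi^2+|\nabla\hat\psi|^2)\le C\tau^2\int\zeta|\Delta\hat\psi|^2.$$
The last inequality uses Poincar\'e's inequality in the slab. Hence $\hat\psi=0$.

By Lemma \ref{profile}, $\psi=W(x_d-t_0)$ for a profile $W$ and some $t_0<0$, with $W(-t_0)=0$. Proposition \ref{constants} gives $f(\xi)=c_*t_0^2\sgn W'(-t_0)$. This determines $t_0$, and it shows that $\psi$ has the sign of $-f(\xi)$ next to the boundary. Since the sequences were arbitrary, Proposition \ref{stable} with $L'=0$ and Remark \ref{glue} yield all the assertions.
\end{proof}

\section{Final comments}

Optimality enters the proof of Theorem \ref{main} only through \eqref{PMP}. The conclusion therefore holds for every Pontryagin extremal, and no convexity of $J$ is needed. The linear price is essential: for a strictly convex $h$, the minimisation rule of \cite{AD} makes the control a continuous function of the switching data.

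Theorem \ref{flat} assumes flatness, which we have verified in the two regimes of Section 4. We do not know whether flat points are dense in the junction of an arbitrary solution of \eqref{E}. The natural question is whether a solution with constant coefficients and $|w|\le C(x_d)_+^4$ in $\R^d$ must depend on $x_d$ alone.

The long horizon serves to make $N$ small in \eqref{K}. For fixed $T$, the limit of $K$ is negative outside $D$. The layer problem then loses the monotonicity used in Lemma \ref{layer}, and we do not know whether its solutions remain one-dimensional. Junctions at which $u_s$ reaches $0$ or $M_0$ are also outside the scope of our results.

\section{Appendix}

\begin{proposition}\label{kernel}
Assume (H1)--(H3), $d\in\{2,3\}$, $T\ge4$ and $\eps\le1$. Define $U,N,K$ by \eqref{K}, for any control in $\cU$.
\begin{itemize}
\item[(a)] There are positive constants $k_\pm,C,\alpha_0$, depending only on $q,D,\rho_0$, such that
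$$0\le U\le k_+\ \text{ on }\R^d,\qquad U\ge k_-\ \text{ on }\overline D,\qquad[U]_{C^{\alpha_0}(\R^d)}\le C,\qquad0\le N\le\frac CT.$$
\item[(b)] If $0<r\le1$ and $B_{2r\eps}(x_0)\subset D$, then $\|K(x_0+\eps\,\cdot)\|_{C^{2,\alpha}(B_r)}\le C$, where $C$ depends also on $r,\alpha,M_0$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) The operator $\cA$ is associated with the form $\frac12\int|\nabla\phi|^2$ on $L^2(q(\eta)^{-1}dx)$. The Nash--Moser--Aronson estimates for such operators \cite{SC} give the kernel bounds
$$C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le e^{t\cA}(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)}$$
and, for some $\alpha_0\in(0,1)$, the estimate $[e^{t\cA}\phi]_{C^{\alpha_0}}\le Ct^{-\alpha_0/2}\|\phi\|_{L^\infty}$. The constants depend only on $d$, $q(0)$ and $\sup q$. Hence
$$0\le v(t),\,z(t)\le C(1+t)^{-d/2},\qquad[v(t)]_{C^{\alpha_0}}\le Ct^{-\alpha_0/2}(1+t)^{-d/2},$$
and $v(t)\ge C^{-1}t^{-d/2}$ on $\overline D$ for $t\ge1$. Integration in $t$ gives the bounds on $U$. Splitting the integral at $T/2$ gives $N\le CT^{-d/2}$.

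(b) We use the variables $(x-x_0)/\eps$ and $\tau=t/\eps^2$. In these variables $\eta-\Delta\eta\in[0,M_0]$, so $q(\eta)$ and $v(0)$ are bounded in $C^{1,\alpha}(\R^d)$. For $\tau\le1$, the Schauder estimates \cite[Chapters 8 and 9]{Krylov} give
$$\|e^{\tau\cA}\phi\|_{C^{2,\alpha}}\le C\min\big\{\|\phi\|_{C^{2,\alpha}},\ \tau^{-1-\alpha/2}\|\phi\|_{L^\infty}\big\}.$$
Mollify $v(0)$ at scale $\sqrt\tau$ with an even kernel. This splits it into a part of size $C\tau^{-1/2}$ in $C^{2,\alpha}$ and a part of size $C\tau^{(1+\alpha)/2}$ in $L^\infty$. So the stretched $v$ has $C^{2,\alpha}$ norm at most $C\tau^{-1/2}$ for $\tau\le1$. For $\tau>1$ we apply the second bound starting from time $\tau-1$. Altogether,
$$\|v(t,x_0+\eps\,\cdot)\|_{C^{2,\alpha}}\le C(1+\eps t^{-1/2})(1+t)^{-d/2}.$$
The stretched function $1-z$ is bounded and vanishes initially on $B_{2r}$. Extended by zero to negative times, it solves the equation there. The interior estimates bound it in $C^{2,\alpha}(B_r)$, uniformly in time. On $B_r$ we have $K=\ell_T^{-1}\int_0^Tv(t)(1-z(T-t))\,dt$, and (b) follows.
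\end{proof}

The constants below are those of Fuller's problem \cite{Fuller,ZB}.

\begin{proposition}\label{constants}
Let $\lambda_+=\lambda_-=1$ and $\tau=\big((\sqrt{33}-5)/2\big)^{1/2}$. Consecutive positive zeros of a profile $W$ have the ratio
$$\varrho=\sqrt{\kappa(1)}=\frac{1+\tau}{1-\tau}=4.130\ldots$$
At each positive zero, $W''(t)=c_*t^2\sgn W'(t)$, where $c_*=\tau^3/(1+\tau^2)=0.1655\ldots$
\end{proposition}

\begin{proof}
Compare $W$ with $-W$ at two consecutive zeros, as in Lemma \ref{profile}. This gives $W(\varrho t)=-\varrho^4W(t)$, where $\varrho$ is their ratio. By dilation and a change of sign we may assume that $W(1)=0<W'(1)$. Summing a geometric series,
$$-\int_0^1i\,s^{i-1}\sgn W(s)\,ds=\frac{\varrho^i-1}{\varrho^i+1}=:\tau_i.$$
Since $W(t)=-\frac16\int_0^t(t-s)^3\sgn W(s)\,ds$, we obtain
$$0=6W(1)=\tau_1-\tfrac32\tau_2+\tau_3-\tfrac14\tau_4,\qquad W''(1)=\tau_1-\tfrac12\tau_2.$$
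Now $\tau_i=\tanh(\frac i2\log\varrho)$. The addition formulas reduce the first equation to $\tau_1^4+5\tau_1^2-2=0$, so $\tau_1=\tau$. They reduce the second to $W''(1)=\tau^3/(1+\tau^2)$.
\end{proof}

\end{document}
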